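# Counterfactual Protocols: Optimal Learning by Running Mechanisms in Reverse

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual mediator lets an agent record the natural value of a variable while a child of that variable perceives another. Counterfactual structural causal bandits use mediators to write values fixed in advance. We study *protocols*, in which the agent reads outputs as they appear, adapts later inputs, and decides which mechanism runs next. For every causal diagram we determine, up to logarithmic factors, how many units are needed to learn the best protocol to a small error $\varepsilon$. Suppose the reward shares a c-component with $m$ mechanisms, each with $d$ inputs and $d$ outputs, and has $d$ inputs itself. Then the answer is $d^{m+2}/\varepsilon^2$, although the model has order $d^{2m+1}$ parameters. The saving comes from experiments that run mechanisms in reverse. A learner confined to the causal order needs $d^{2m+1}/\varepsilon^2$ units, even to compete with protocols that follow that order. We also give matching bounds for a prescribed deployment order under restricted mediators and timing, and for cumulative regret at long horizons.

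## 1 Introduction

The Pearl Causal Hierarchy separates observation, intervention and counterfactuals (Bareinboim et al., 2022). Part of its third layer is open to experiment. Bareinboim et al. (2015) and Forney et al. (2017) showed that an agent gains by recording a natural decision before overriding it. Raghavan and Bareinboim (2025) determined which counterfactual distributions can be sampled when each mechanism acts on a unit only once.

Park and Lee (2026a) brought these experiments into structural causal bandits (Lee and Bareinboim, 2018) and characterized the counterfactual actions that can be optimal. Their actions are static: every written value is chosen before the unit is seen. This leaves two questions. What is the best an agent can do with the same mediators? How many units does it take to learn to do it?

The first question has a short answer, a decision tree over the reward's c-component. The second is our main subject. Methods for treatment regimes and decision trees (Zhang and Bareinboim, 2019; 2020; Fiegel et al., 2023) pay for every combination of inputs and outputs. A mediator, however, frees a mechanism from waiting for its parents, so effects can be run before their causes. We show that this reduces the cost to nearly its square root, and we determine the saving.

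**Example (Consulting the second opinion first).** In the clinical setting of Park and Lee, a physician $W$ and an AI tool $Z$ each receive a report on a patient, and both assessments affect the outcome $Y$. Let both be confounded with $Y$, and let reports and assessments take $d$ values. A hospital wants a protocol that briefs the physician, uses the reply to brief the tool, and then chooses the two assessments to act on. A trial that follows this order needs about $d^6/\varepsilon^2$ patients. A trial that may consult the tool first needs about $d^5/\varepsilon^2$, and still returns a physician-first protocol.

**Contributions.**

- We reduce all protocols to decision trees over the reward's c-component, and show that they can beat every static action whenever the reward is confounded (Sec. 3).
- We determine the minimax simple regret of learning the best protocol on every diagram (Sec. 3.1).
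- For restricted mediators and timing, we characterize the cost of learning any prescribed schedule by a new parameter, the *reversal width* (Sec. 3.2). One algorithm attains both rates (Sec. 3.3).
- We show that the saving disappears from cumulative regret at long horizons (Sec. 4).

Related work is in Appendix A, and proofs are in Appendices B and C.

## 2 Preliminaries

We use recursive structural causal models (SCMs) compatible with a known diagram $\mathcal G$. Exogenous variables are independent, and two variables that share one are joined by a bidirected edge. Mechanisms may ignore arguments. Each endogenous variable $V$ has a known finite domain $\mathcal D_V$ with at least two values, and $\mathcal D_{\mathbf B}=\prod_{V\in\mathbf B}\mathcal D_V$. A *unit* is an independent draw $\mathbf u$ of the exogenous variables.

The reward $Y\in\{0,1\}$ has at least one parent. Let $\mathbf C$ be its c-component, the variables joined to it by bidirected paths. We call the members of $\mathbf S=\mathbf C\setminus\{Y\}$ *sensors* and write $m=|\mathbf S|$. Sensors need not be ancestors of $Y$. We assume $m\ge1$, since otherwise the problem is an ordinary bandit over the parents of $Y$. Put

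$$q_V=|\mathcal D_{\mathbf{Pa}_V}|,\qquad r_V=|\mathcal D_V|.$$

## 3 Counterfactual Protocols

A *control* $X$ is a set of directed edges whose heads perceive a value chosen by the agent. We say that $X$ *feeds* those heads. The edges may share a tail $W$, in which case $\mathcal D_X=\mathcal D_W$ (one mediator). They may instead share a head, in which case $\mathcal D_X$ is the product of the tails' domains (one mediator per edge). Uncontrolled edges carry natural values.

**Definition 1** (Interface). An *interface* is a family of edge-disjoint controls, with a partial order $\prec$ on controls and variables, such that:

1. $X\prec V$ if $X$ feeds $V$, and $W\prec V$ if $W\to V$ is uncontrolled;
2. every edge entering $\mathbf C$ from outside is controlled;
3. some control $A$ feeds only $Y$, and $A$ and $Y$ come after everything else.

Ordinary interventions on outside parents suffice for condition 2. Further relations in $\prec$ express timing constraints.

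The *full interface* has the mediators assumed by Park and Lee. One control $X_V$ holds all edges into $V$, with $A=X_Y$, and there are no further timing constraints. If $V$ has no parents, $X_V$ is a one-valued dummy.

**Definition 2** (Protocol). A *protocol* sets each control once and runs each mechanism once, respecting $\prec$, and reads every output. Each value it writes, and each choice of the next operation, may depend on what it has read and on private coins. It is *reduced* if it is deterministic and ignores the outputs outside $\mathbf C$. Its mean reward is $\mu_\pi$.

Let $\mathbf X$ be the controls feeding $\mathbf C$. The members of $\mathbf Z=\mathbf X\cup\mathbf S$ are *coordinates*. Write

$$k=|\mathbf Z|,\qquad M=|\mathcal D_{\mathbf Z}|.$$

A *schedule* is a linear extension of $\prec$ on $\mathbf Z$. A reduced protocol is a decision tree with one leaf $(\mathbf x,\mathbf s)$ for each $\mathbf s\in\mathcal D_{\mathbf S}$. Different leaves may have different schedules. Let $\mathbf S_{\mathbf x},Y_{\mathbf x}$ be the responses when the controls are fixed at $\mathbf x$, and put

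$$w(\mathbf x,\mathbf s)=P(\mathbf S_{\mathbf x}=\mathbf s,\ Y_{\mathbf x}=1).$$

**Proposition 1** (Normal form). *In any SCM, every protocol acts on $\mathbf Z\cup\{Y\}$ as a mixture of reduced protocols. A reduced protocol $\pi$ ends at its leaf $(\mathbf x,\mathbf s)$ if and only if $\mathbf S_{\mathbf x}(\mathbf u)=\mathbf s$, and then earns $Y_{\mathbf x}(\mathbf u)$. Hence $\mu_\pi$ is the sum of $w$ over the leaves of $\pi$.*

The static actions of Park and Lee write constants on some edges and pass natural values along the others. They are therefore protocols of the full interface.

**Proposition 2** (Every sensor matters). *Under the full interface, there is an SCM in which some protocol has mean reward $1$, while every static action, and every protocol that ignores some sensor, has mean reward at most $1/2$.*

**Definition 3** (Regrets). A learner applies an adaptively chosen protocol to each unit. Let $\mu^\star=\max_\pi\mu_\pi$, and let $\hat\pi$ be the learner's output after $n$ units. Taking infima over learners and suprema over SCMs, define

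$$\mathrm{SR}_n=\inf\sup\mathbb E[\mu^\star-\mu_{\hat\pi}],\qquad R_T=\inf\sup\mathbb E\sum_{t\le T}(\mu^\star-\mu_{\pi_t}).$$

For a schedule $\sigma$, let $\mu^\star_\sigma$ be the best mean among protocols that always follow $\sigma$. Define $\mathrm{SR}^\sigma_n$ with this benchmark, requiring $\hat\pi$ to follow $\sigma$. Experiments may still use any protocol of the interface.

The symbols $\lesssim$ and $\gtrsim$ hide a factor $(\log_2M)^{c(k)}$. This factor does not depend on $n$ or $T$. Since $M\ge4$, it absorbs constants depending on $k$.

### 3.1 Learning the Best Protocol

Under the full interface, $M=q_Y\prod_{V\in\mathbf S}q_Vr_V$. Define

$$\kappa^\star=q_Y\cdot\prod_{V\in\mathbf S}\max(q_V,r_V)\cdot\max_{V\in\mathbf S}\min(q_V,r_V).$$

**Theorem 1** (Optimal rate). *For every diagram and all domain sizes, the full interface satisfies*

$$\mathrm{SR}_n\lesssim\sqrt{\kappa^\star/n}\ \text{ for all }n,\qquad \mathrm{SR}_n\gtrsim\sqrt{\kappa^\star/n}\ \text{ for }n\ge M^{2m+1}.$$

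Thus one sensor is charged for both its input and its output, and every other sensor only for the larger of the two. All our lower bounds use confounders with just two children each.

To see where the saving comes from, take two sensors with $d$ inputs and $d$ uniform outputs. Starting with input $x_1$ is worth

$$\sum_{v_1}\max_{x_2}\sum_{v_2}\max_a w(x_1,x_2,a,v_1,v_2).$$

Sums can be subsampled, while maxima cannot. For each $a$ we therefore want about $d^2$ records, a few per pair $(x_1,x_2)$. Nature returns a prescribed $(v_1,v_2)$ once in $d^2$ units. A forward protocol has only a few wanted records among its leaves, so the total cost is $d^4$.

We are free, however, to choose which $v_2$ to sample. Take $v_2=x_1+\text{(random shift)}\bmod d$. A protocol that runs the second sensor first can read $x_1$ off $v_2$. It has $d$ wanted records among its leaves, and the cost falls to $d^3$.

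### 3.2 Characterization for Restricted Interfaces

**Definition 4** (Reversal width). Given schedules $\sigma$ and $\tau$, a control $X$ and a sensor $S$ form a *reversed pair* if $X<_\sigma S$ and $S<_\tau X$. Set

$$\kappa(\sigma,\tau)=\max\{|\mathcal D_{\mathbf B}|:\mathbf B\subseteq\mathbf Z\text{ contains no reversed pair}\},\qquad \kappa(\sigma)=\min_\tau\kappa(\sigma,\tau).$$

**Theorem 2** (Characterization by reversal width). *For every diagram, interface and schedule $\sigma$,*

$$\mathrm{SR}^\sigma_n\lesssim\sqrt{\kappa(\sigma)/n}\ \text{ for all }n,\qquad \mathrm{SR}^\sigma_n\gtrsim\sqrt{\kappa(\sigma)/n}\ \text{ for }n\ge M^{2m+1}.$$

If only one schedule is allowed, then $\kappa(\sigma)=M$. Intermediate cases have a simple form when the sizes are equal.

**Corollary 1.** *Add to the full interface any precedence constraints among the sensors. Let $q_V=r_V=d$ for all sensors, and let $\sigma$ set each control just before its mechanism runs. Then*

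$$\kappa(\sigma)=q_Y\,d^{\,m+\min_\tau\operatorname{lcs}(\sigma,\tau)},$$

*where $\operatorname{lcs}$ is the length of a longest common subsequence of the two orders of the sensors.*

For instance, take the chain $V_0\to V_1\to\dots\to V_m\to Y$ with $d$-valued $V_i$ and $\mathbf S=\{V_1,\dots,V_m\}$. Split the sensors into $j$ consecutive groups that must be run in turn, with any order allowed inside a group. Learning the best causal-order protocol then costs $d^{m+j+1}/\varepsilon^2$ units, up to logarithmic factors. The exponent runs from $m+2$ to $2m+1$.

### 3.3 Algorithmic Approach: Writing Inputs into Later Outputs

Pad all domains to powers of two, using duplicate control values and impossible sensor values. This changes $M$ and the widths by at most $2^k$. View each control as a string of *bits*, and give each sensor $S$ a list of $\log_2r_S$ *slots*.

Let $\Sigma$ be a set of target schedules. A *history* $h$ is a prefix of a schedule in $\Sigma$, together with values. A *move* $\omega$ extends the prefix within $\Sigma$, either by setting a control to a value or by running a sensor. Put $\Psi(h)=w(h)$ for complete histories. Otherwise put

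$$\Psi(h)=\max_\omega\Psi(h;\omega),\qquad \Psi(h;\omega)=\begin{cases}\Psi(h\omega)&\text{if $\omega$ sets a control},\\ \sum_{s\in\mathcal D_S}\Psi(hs)&\text{if $\omega$ runs }S.\end{cases}$$

By Prop. 1, $\Psi(\emptyset)$ is the best mean reward of a protocol whose schedules lie in $\Sigma$.

For a prefix $\alpha$, let $N(\alpha)$ be the product of the sizes of its sensors. Let $M(\bar\alpha)$ be the product of the sizes of all remaining coordinates.

**Definition 5** (Code). A *code of cost $K$* for $\alpha$ specifies two things for each $\sigma\in\Sigma$ extending $\alpha$: a schedule $\tau_\sigma$ beginning with $\alpha$, and a matching between the remaining control bits and the remaining slots. We require that:

1. every matched control and sensor form a reversed pair for $(\sigma,\tau_\sigma)$;
2. the partners of the slots of $S$ depend only on the prefix of $\sigma$ ending at $S$;
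3. $N(\alpha)M(\bar\alpha)2^{-\nu}\le K$, where $\nu$ is the size of the matching.

Let $\operatorname{msg}_l(h,S)\in\{0,1\}^l$ list the values in $h$ of the bits matched to the first $l$ slots of $S$, with $0$ for an unmatched slot. Conditions 1 and 2 make this well defined. Let $J$ be the least odd integer that is at least $\log_2(kM)+2$.

> **Algorithm 1.** Given $t_0>0$, build $\hat\pi$ from the root. For each proper prefix $\alpha$, in order of length:
>
> 1. Draw independent uniformly random functions $g_{\mathbf j,S,l}:\mathcal D_S\to\{0,1\}^l$, for all sequences $\mathbf j\in[J]^{\le k}$, sensors $S$ and $0\le l\le\log_2r_S$.
> 2. At each history $h$ of $\hat\pi$ with prefix exactly $\alpha$, call $\mathrm{Val}(h,t_0N(\alpha),\emptyset)$ and choose the move with the largest $\hat\Psi(h;\omega)$.
>
> **Val$(h,t,\mathbf j)$.** If $h$ is complete, return a fresh $\mathrm{Poisson}(t\,w(h))$ variable divided by $t$. This is a *query* of time $t$. Otherwise set $\hat\Psi(h;\omega)=\operatorname{median}_{j\le J}\mathrm{Raw}(h,\omega,t,\mathbf jj)$ and return $\max_\omega\hat\Psi(h;\omega)$.
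>
> **Raw$(h,\omega,t,\mathbf j)$.** If $\omega$ sets a control, return $\mathrm{Val}(h\omega,t,\mathbf j)$. If it runs $S$, return
> $$\sum_{l=0}^{\log_2r_S}2^l\sum_{s:\ g_{\mathbf j,S,l}(s)=\operatorname{msg}_l(h,S)}\Big[\mathrm{Val}(hs,2^lt,\mathbf j)-\mathrm{Val}(hs,2^{l-1}t,\mathbf j)\Big],$$
> omitting the second term when $l=0$.

The queries for one prefix do not depend on each other's answers. They are answered together, by experiments that follow $\tau_\sigma$ and copy control bits from the hashed sensor values (Appendix C.2).

**Proposition 3.** *Suppose every proper prefix has a code of cost $K$. For a suitable $t_0$, Algorithm 1 can be run with $n$ units so that $\mathbb E[\Psi(\emptyset)-\mu_{\hat\pi}]\lesssim\sqrt{K/n}$.*

## 4 Cumulative Regret

A reversed experiment may earn less than the protocol it evaluates. In the worst case, this cost eventually cancels its benefit.

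**Theorem 3.** *For every diagram, the full interface satisfies*

$$R_T\lesssim\min\{(\kappa^\star)^{1/3}T^{2/3},\ \sqrt{MT}\}\ \text{ for all }T,\qquad R_T\gtrsim\sqrt{MT}\ \text{ for }T\ge M^{2m+3}.$$

Average regret is therefore small once $T$ exceeds $\kappa^\star$ by a large polylogarithmic factor, while the long-horizon rate is governed by $M$.

## 5 Limitations

**Small error and large domains.** The lower bounds require $n$ or $T$ to exceed a power of $M$. We do not determine the rates below those thresholds. The hidden factors depend on $k$, so the bounds are sharp for a fixed diagram with large domains. They imply no separation for binary variables on growing diagrams.

**Ability to reorder.** Many systems cannot run a mechanism early. Theorem 2 measures the cost of such constraints for a prescribed deployment schedule. For protocols that also adapt their schedule, we have settled only the full interface.

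**Scope of the interface.** We require control of the edges entering $\mathbf C$ and of one private input of $Y$. We do not separately model interventions that erase the natural value of a sensor.

## 6 Conclusion

Counterfactual mediators raise the attainable reward, and they also lower the cost of learning, because they let experiments depart from the order in which a protocol will be deployed. Theorem 1 gives the cost of learning the best protocol on every diagram. Theorem 2 shows how that cost depends on the available mediators and timing when the deployment schedule is prescribed.

## A Related Works

**Counterfactual bandits.** The closest work is Park and Lee (2026a), surveyed in Park and Lee (2026b). Their actions are edge interventions (Shpitser and Tchetgen Tchetgen, 2016), which they prune and pass to standard bandit solvers. Bareinboim et al. (2015), Forney et al. (2017) and Raghavan and Bareinboim (2025) use natural values as context on particular diagrams. Sawarni et al. (2023) find good static interventions by exploring with other interventions. We know of no earlier minimax rate for counterfactual protocols on general diagrams.

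**Sequential decisions.** Zhang and Bareinboim (2019; 2020) and Fiegel et al. (2023) learn in a given order of play. In our setting their methods give sample sizes of order $M/\varepsilon^2$. Decision problems with a free order are the unconstrained influence diagrams of Jensen and Vomlelová (2002). Håkansson et al. (2020) use order invariance to pool data, and arXiv:2509.03707 studies learning which costly tests to run. The leaf formula in Prop. 1 is familiar for wirings of no-signalling boxes (Short and Barrett, 2010). To our knowledge, the saving from reversal and its characterization are new.

**Techniques.** Our estimator draws on sparse sampling (Kearns et al., 2002), precision sampling (Andoni et al., 2011) and multilevel Monte Carlo (Heinrich, 2001; Giles, 2008; Syed and Wang, 2023). Those methods can revisit a chosen state or item, which our learner cannot. Selecting an output whose hash carries a message is random binning (Gelfand and Pinsker, 1980).

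The lower bound nests the moment matching of Lepski et al. (1999) and Cai and Low (2011). Its counting step is a form of the feedback-set bound for guessing games (Riis, 2007). Hidden variables that guess the inputs, as in Lemma 1, appear in models of the detection loophole (Pearle, 1970).

## B Technical Details

This appendix constructs and analyzes the hard instances.

### B.1 Embedding a Reward Table in a C-Component

Put $\eta=M^{-m}$ and fix a *safe* value $a_0\in\mathcal D_A$. Let each sensor output a pair $(o_S,b_S)$, where $o_S$ has at most $r_S/2$ values and $b_S=\pm1$. Write $b=\prod_Sb_S$.

**Lemma 1** (Parity embedding). *Let $\theta_0\in[0,1]$, and let $\theta(\mathbf x,\mathbf o)\in[0,\eta]$ be any function. There is an SCM in which all variables outside $\mathbf C$ are constant, $\mathbf S_{\mathbf x}$ is uniform on these pairs for every $\mathbf x$, and*

$$\mathbb E[2Y_{\mathbf x}-1\mid\mathbf S_{\mathbf x}]=\begin{cases}\theta_0&a=a_0,\\ b\,\theta(\mathbf x,\mathbf o)&a\ne a_0.\end{cases}$$

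*Proof.* Take a spanning tree of $\mathbf C$ made of $m$ bidirected edges. Each edge carries an independent fair sign and an independent uniform *guess* of $(\mathbf x,\mathbf o)$, among $M_1\le M$ possibilities. Each sensor draws $o_S$ privately and uniformly.

A node *accepts* if the guesses on its tree edges coincide, agree with the controls feeding it, and agree with its own $o_S$ when it is a sensor. A node that does not accept outputs a private fair sign. An accepting sensor outputs the product of the signs on its edges. If $Y$ accepts, then $2Y-1$ is the product of the signs on its edges, times a private sign of mean $M_1^m\theta(\text{guess})$. When $a=a_0$, we instead let $2Y-1$ be a private sign of mean $\theta_0$.

Fix $\mathbf x$ with $a\neq a_0$, and condition on $\mathbf o$ and the guesses. Consider the product of the output signs over a nonempty proper subset of $\mathbf C$. Either it contains a private fair sign, or it contains the sign of a boundary edge exactly once. So it has mean zero.

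The product over all of $\mathbf C$ has mean zero unless every node accepts. By connectivity, every node accepts exactly when every guess is correct. Given $\mathbf o$, this has probability $M_1^{-m}$, and the edge signs then cancel. So the full product has mean $\theta(\mathbf x,\mathbf o)$. These means determine the joint law of the signs, which is the stated one. When $a=a_0$, the same argument makes the sensor signs uniform. ∎

By Prop. 1, in this SCM we may regard all sensor values as drawn uniformly before the protocol starts.

### B.2 Two Priors

Let $L=\lceil c_0\log_2M\rceil$, and put

$$\Lambda=L^4,\qquad\gamma=L^{-(m+2)},\qquad\zeta=\gamma/L,\qquad\Gamma=L^{2m+9},\qquad K_0=8\,k!\,\Lambda^{m+1}.$$

Choose $c_0=c_0(k)$ so large that $L\ge16m$ and

$$(2m+4)M\max\{\exp(-L),\,L!^{-1/2}\}\le\zeta.\tag{1}$$

Let $\Phi_0=\{2\pi j/L:0\le j<L\}$ and $\Phi_1=\Phi_0+\pi/L$. A polynomial in $\cos\phi$ of degree less than $L$ has the same average on both grids, namely its constant Fourier coefficient. Every nonzero angle in either grid has $\sin^2(\phi/2)\ge\sin^2(\pi/2L)\ge L^{-2}$.

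**The tree.** Call a coordinate *large* if it has at least $16\Gamma$ values. Fix a schedule $\sigma$ and declare some large coordinates *active*. An active coordinate $Z$ has $\lfloor|\mathcal D_Z|/8\rfloor\ge\Gamma$ *symbols*, and an inactive one has a single symbol. The symbol of a sensor is $o_S$. The symbol of a control is a fixed surjective function of its value; for $A$, this function is defined on the values other than $a_0$.

A *cell* is a tuple of symbols. A unit with $a\ne a_0$ *visits* its cell. There are $M'=Q'N'$ cells, where $Q'$ counts the control tuples and $N'$ the sensor tuples. Let $\kappa'(\sigma,\tau)$ be the width computed with numbers of symbols in place of domain sizes.

Group the active coordinates, in the order $\sigma$, into alternating blocks

$$O_0,\ I_1,\ O_1,\ \dots,\ I_D,\ O_D$$

of sensors ($O$) and controls ($I$). Only $O_0$ and $O_D$ may be empty, so $D\le m+1$.

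These blocks define a tree with at most $(2m+4)M$ nodes. A *chance node* of level $i$ branches on $O_i$, and has one child if that block is empty. For $i<D$ its children are *choice nodes* of level $i$, which branch on $I_{i+1}$. For $i=D$ its children are cells.

**Types and angles.** Every chance node has a type in $\{0,1\}$. Under the prior $\mathbb P_y$ the root has type $y$, and the rest is drawn from the top down.

- The children of a chance node of type $y'$ receive independent uniform angles. These come from $\Phi_{y'}$ at levels $i<D$, and from $\Phi_{1-y'}$ at level $D$.
- A choice node with angle $\phi$ and $f$ children gives each child type 1 independently, with probability $(\Lambda/f)\sin^2(\phi/2)$.

Let $n_0\ge\max(4L,\eta^{-2})$ be an integer and put $\beta=n_0^{-1/2}$. Apply Lemma 1 with

$$\theta=\beta\cos^2(\phi/2)\ \text{ on a cell of angle }\phi,\qquad\theta_0=\beta\cos^2(\pi/2L).$$

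A *prize* is a cell of angle $0$. Give prizes value 1 and other cells value 0. Average at chance nodes, maximize at choice nodes, and call the value of the root $\mathrm{val}$.

The safe choice is beaten only when $b=1$ and the cell is a prize. Given all signs, a protocol following $\sigma$ is a strategy in the tree, and the best strategy reaches a prize with probability $\mathrm{val}$. Hence

$$\mu^\star_\sigma=\frac{1+\theta_0}{2}+\lambda\,\mathrm{val},\qquad\lambda=\frac{\beta-\theta_0}{4}\ge\frac{\beta}{4L^2}.\tag{2}$$

**Lemma 2** (Value gap). $\mathbb E_1\mathrm{val}-\mathbb E_0\mathrm{val}\ge\gamma/2$.

*Proof.* If $D=0$, the difference is $1/L$. Let $D\ge1$, and consider the following event.

- At each chance node with at least $\Gamma$ children whose angles come from $\Phi_0$, the fraction of zero angles is within $\zeta$ of $1/L$.
- Each choice node with a nonzero angle has a child of type 1. If the node has level $D-1$ and $O_D$ is empty, it has such a child whose single cell is a prize.

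At any one node, the first condition fails with probability at most $2\exp(-2\Gamma\zeta^2)\le\exp(-L)$, by Hoeffding's inequality. The second fails with probability at most $\exp(-\Lambda/L^3)=\exp(-L)$. By (1), the event has probability at least $1-\zeta$.

Let $u=1$ if $O_D$ is empty, and $u=1/L$ otherwise. We claim that, on this event, the value of a choice node of level $i$ is within $(D-i)\zeta$ of

$$u\ \text{ if its angle is nonzero},\qquad u\big(1-L^{-(D-1-i)}\big)\ \text{ if its angle is zero}.$$

This holds for $i=D-1$, because a zero angle gives only children of type 0, and these have no prizes. Suppose it holds for some $i\ge1$. A chance node of level $i$ then has value within $(D-i+1)\zeta$ of $u$ if its type is 1, and within the same distance of $u(1-L^{-(D-i)})$ if its type is 0. Taking maxima proves the claim for $i-1$.

At the root, the expected fraction of zero angles is $0$ under $\mathbb P_1$ and $1/L$ under $\mathbb P_0$. The difference is therefore at least $uL^{-D}-2(D+1)\zeta\ge\gamma/2$. ∎

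### B.3 Hiding the Root Type

Call a cell *resolved* if it has more than $n_0$ visits. A chance node is resolved if one of its children is. A choice node with $f$ children is resolved if more than $f/\Lambda$ of them are.

**Lemma 3** (Indistinguishability). *For every learner and every statistic $H\in[0,1]$ of its transcript,*

$$|\mathbb E_1H-\mathbb E_0H|\le2\zeta+\max_y\mathbb P_y(\text{the root is resolved}).$$

*Proof.* In game $i$, for $0\le i\le D$, a player adaptively asks for the types of chance nodes of level $i$. The nodes asked about count as resolved, and the player must stop before resolving the root. In game 0 it can ask nothing. Game $D+1$ is the learner itself, stopped before the visit that would resolve the root.

In game $i+1$, each child of a level-$i$ chance node supplies a *tape* of answers. For a choice node, these are the types of its children, in the order first requested. For a cell, they are the values of $(2Y-1)b$ on successive visits. The rest of the transcript can be simulated without knowing any angle.

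Each tape is i.i.d. given its node's angle. Given the level-$i$ types, the tapes are independent, and the law of each depends only on its parent's type. Call the part of a tape that can be read without resolving its node the *free part*. We first show that its two possible laws are within $L!^{-1/2}$ in total variation.

For a choice node, mark each entry with probability $\Lambda/f$, and turn each marked entry into a 1 with probability $\sin^2(\phi/2)$. Given fewer than $L$ marks, the two laws agree by moment matching. The free part has at most $f/\Lambda$ entries, so it has $L$ or more marks with probability at most $1/L!$.

For a cell, expand the density of $n_0$ signs in parity characters. The coefficient of a set of size $j$ is $\mathbb E\theta^j$. These coefficients agree for $j<L$ and otherwise differ by at most $\beta^j$. By Cauchy–Schwarz, the distance is at most

$$\frac12\Big(\sum_{j\ge L}\binom{n_0}{j}\beta^{2j}\Big)^{1/2}\le\frac12\Big(\sum_{j\ge L}\frac1{j!}\Big)^{1/2}\le L!^{-1/2}.$$

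A player of game $i$ can now simulate a player of game $i+1$. It draws each free part from the type-0 law. If more of a tape is needed, it asks for the parent's type and continues from the corresponding conditional law. This law exists because every finite sequence has positive probability. The simulator asks only about nodes that the simulated player resolves, so it never resolves the root. Its error is at most $L!^{-1/2}$ per tape.

Chain these simulations. By (1), a player of game 0 reproduces the stopped transcript to within $\zeta$ under either prior. The two laws of the stopped transcript are thus within $2\zeta$. Finally, $H\cdot\mathbb I\{\text{root unresolved}\}$ is a function of the stopped transcript. ∎

Since $4\zeta\le\gamma/4$, Lemmas 2 and 3 give the following. If the root is resolved with probability at most $2\zeta$ under both priors, then every estimator $H$ satisfies

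$$\max_y\mathbb E_y|H-\mathrm{val}|\ge\gamma/8.\tag{3}$$

Here we may clip $H$ to $[0,1]$, which only lowers its error.

### B.4 The Cost of Resolving the Root

**Lemma 4** (Covering). *Let $\mathcal T$ be a set of schedules and let $\kappa'=\min_{\tau\in\mathcal T}\kappa'(\sigma,\tau)$. Suppose a learner uses $n<n_0\kappa'/K_0$ units. In every instance, the probability that it resolves the root while at most $n_0/2$ units have schedules outside $\mathcal T$ is at most $\zeta$.*

*Proof.* Let $n(c)$ count the visits to cell $c$ whose schedule is in $\mathcal T$. Let $\chi(c)$ be the sum over units of the conditional probability of such a visit, given the past. The exponential supermartingale gives $\mathbb E\exp(n(c)-2\chi(c))\le1$. By (1), with probability at least $1-\zeta$ we have $n(c)\le2\chi(c)+L$ for all $c$.

Suppose this holds together with the event in the lemma. Every resolved cell then has $n(c)\ge n_0/2$, and so $\chi(c)\ge n_0/8$.

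Descend from the root, keeping one resolved child of each chance node and all resolved children of each choice node. This yields a set $F$ of at least $Q'\Lambda^{-D}$ resolved cells. For any two of them, the $\sigma$-first coordinate where they differ is a control.

We bound how often one unit can visit any set with this last property. Fix the past, the coins, and all parts of the sensor values other than their symbols. The protocol becomes a decision tree with $N'$ equally likely leaves.

Take two distinct leaves that have the same schedule $\tau\in\mathcal T$ and visit $F$. Their $\tau$-first difference is a sensor $S$, since the runs coincide until some reading differs. Their $\sigma$-first difference is a control $X$. Thus $X<_\sigma S$ and $S<_\tau X$, so the two cells differ on both members of a reversed pair.

Let $\mathbf B$ attain $\kappa'(\sigma,\tau)$. It contains no reversed pair, so the two cells differ somewhere outside $\mathbf B$. Hence at most $M'/\kappa'$ leaves with schedule $\tau$ visit $F$. Summing over schedules bounds the conditional probability by $k!\,Q'/\kappa'$.

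This bound holds for all such sets simultaneously, so it applies to the random set $F$:

$$Q'\Lambda^{-D}\,\frac{n_0}{8}\le\sum_{c\in F}\chi(c)\le\frac{n\,k!\,Q'}{\kappa'}.$$

This contradicts $n<n_0\kappa'/K_0$. ∎

## C Omitted Proofs

### C.1 Proof of Propositions 1 and 2

*Proposition 1.* Condition on the coins and on the exogenous variables that do not feed $\mathbf C$. These are independent of the exogenous variables that do. Every outside output is now a function of earlier writes and sensor readings, so the protocol acts as a reduced one.

By induction along $\prec$, running $S$ returns $S_{\mathbf x}(\mathbf u)$ for every $\mathbf x$ that extends the controls set so far. The same holds for $Y$. A run ending at $(\mathbf x,\mathbf s)$ therefore has $\mathbf S_{\mathbf x}(\mathbf u)=\mathbf s$. Conversely, if this equality holds at a leaf, the run follows the branch to that leaf at every step. ∎

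*Proposition 2.* Put independent fair signs on a bidirected spanning tree of $\mathbf C$. Let $b_V$ be the product of the signs at $V$. The sensor signs are independent and fair, and their product is $b_Y$.

Map each domain onto $\{\pm1\}$. Each sensor $S$ ignores its parents and outputs a fixed value of sign $b_S$. Variables outside $\mathbf C$ are constant. Fix a parent $W$ of $Y$, and let $Y=1$ exactly when the value it perceives for $W$ has sign $-b_Y$.

A protocol that reads all sensors earns 1. One that ignores a sensor writes a value independent of $b_Y$. A static action shows $Y$ either a constant or $b_W$, and $b_W$ is either equal to $b_Y$ or independent of it. ∎

### C.2 Proof of Proposition 3

Put $c_1=32(6\log_2M+2)$.

**Claim 1.** *If $i\ge1$ coordinates remain after $h$, then $\mathrm{Val}(h,t,\mathbf j)$ satisfies*

$$\mathbb E\max_\omega\big(\hat\Psi(h;\omega)-\Psi(h;\omega)\big)^2\le c_1^i\,\Psi(h)/t.$$

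*The same bound therefore holds for $\mathbb E(\mathrm{Val}-\Psi(h))^2$.*

For $i=0$ the second assertion is the Poisson variance. Assume it holds, with constant $c=c_1^{i-1}$, for the histories one step after $h$.

Consider $\mathrm{Raw}(h,\omega,t,\mathbf j)$ for a move that runs $S$. Let $\mathcal H$ be the collection of hash functions whose index strictly extends $\mathbf j$. Given $\mathcal H$, the calls to Val are independent, and the law of each depends only on its arguments. The indicators of $g_{\mathbf j,S,l}(s)=\operatorname{msg}_l(h,S)$ have mean $2^{-l}$. They are independent of each other and of these calls.

The conditional mean of Raw therefore telescopes to $\sum_s\mathbb E[\mathrm{Val}(hs,r_St,\mathbf j)\mid\mathcal H]$. By the Jensen, Minkowski and Cauchy–Schwarz inequalities, its $L^2$ distance from $\Psi(h;\omega)$ is at most

$$\sum_s\sqrt{\frac{c\,\Psi(hs)}{r_St}}\le\sqrt{\frac{c\,\Psi(h;\omega)}{t}}.$$

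For $l\ge1$, the bracket in Raw has second moment at most $6c\Psi(hs)/(2^lt)$. Its term contributes at most $6c\Psi(hs)/t$ to the expected conditional variance. The term $l=0$ contributes at most $c\Psi(hs)/t$. Hence the mean squared error of Raw is at most

$$\rho^2:=(6\log_2M+2)\,c\,\Psi(h)/t.$$

The same bound holds for a move that sets a control.

The $J$ raw estimates of one move use disjoint hash functions and fresh queries, so they are independent. If $\rho=0$ they are exact. Otherwise, for $z\ge1$, their median errs by more than $z\rho$ with probability at most $2^Jz^{-J}$. There are at most $kM\le2^J$ moves. For $z\ge4$, some median therefore errs by more than $z\rho$ with probability at most $(4/z)^J\le(4/z)^4$. Integrating this tail gives $32\rho^2$, which proves the claim.

**Claim 2.** *All queries for a prefix $\alpha$ can be answered with a Poisson number of units whose mean is deterministic and $\lesssim t_0K$.*

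Each query ends a chain of calls. Its *label* records the schedule $\sigma$ and the indices $j$. It also records, for each remaining sensor, the level $l_S$ and which of the two terms made the call. There are at most $k!\,J^k(2\log_2M+1)^k$ labels.

Fix a label. Each record is queried at most once under it, and all these queries have the same time

$$t'\le t_0N(\alpha)2^{\sum_Sl_S}.$$

The label also fixes one hash function for each remaining sensor. Among the first $l_S$ slots of the various sensors, suppose that $\ell$ are matched. In every queried record, their $\ell$ partner bits equal the corresponding bits of the hashed sensor values.

For each assignment of the other remaining control bits, use the following protocol. Follow $\hat\pi$ for $|\alpha|$ steps. If the resulting prefix is not $\alpha$, finish arbitrarily. Otherwise continue in the order $\tau_\sigma$, copying the $\ell$ bits from the hashed readings. Condition 1 of Def. 5 ensures that each reading is available when it is needed. Every queried record is a leaf of one of these protocols.

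Run each protocol on an independent $\mathrm{Poisson}(t')$ number of units. By Prop. 1 and Poisson splitting, the numbers of units that end at the various leaves $h$ with $Y=1$ are independent $\mathrm{Poisson}(t'w(h))$ variables. They answer the queries.

Let $Q(\bar\alpha)$ be the product of the remaining control sizes. The quantity $\sum_Sl_S-\ell$ is at most the number of unmatched slots. So the mean number of units for this label is

$$t'\,Q(\bar\alpha)2^{-\ell}\le t_0N(\alpha)M(\bar\alpha)2^{-\nu}\le t_0K.$$

Summing over labels proves the claim.

**Conclusion.** There are at most $k\cdot k!$ prefixes. Choose $t_0\gtrsim n/K$ so that the total number of units has mean at most $n/2$. This total is Poisson, and it exceeds $n$ with probability at most $2/n$. In that case, stop and output any target protocol.

Consider the untruncated algorithm, and let $\mathcal I_i$ be the histories of length $i$ in $\hat\pi$. Write $\hat\omega(h)$ for the chosen move. Telescoping gives

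$$\Psi(\emptyset)-\mu_{\hat\pi}=\sum_{i<k}\sum_{h\in\mathcal I_i}\big[\Psi(h)-\Psi(h;\hat\omega(h))\big].$$

Let $N(h)$ be the product of the sensor sizes in $h$. Induction on $i$ gives $\sum_{h\in\mathcal I_i}\Psi(h)\le1$ and $\sum_{h\in\mathcal I_i}1/N(h)=1$.

Given the earlier stages, $\mathcal I_i$ is fixed and the data used at length $i$ are fresh. By Claim 1 and Cauchy–Schwarz, the inner sum has conditional expectation at most

$$2\sum_{h\in\mathcal I_i}\sqrt{\frac{c_1^k\,\Psi(h)}{t_0N(h)}}\le2\sqrt{c_1^k/t_0}.$$

The total loss is at most $2k\sqrt{c_1^k/t_0}+2/n\lesssim\sqrt{K/n}$. ∎

### C.3 Proof of Theorem 2 and Corollary 1

**(Upper bound)** Take $\Sigma=\{\sigma\}$, and let $\tau$ attain $\kappa(\sigma)$. For a prefix $\alpha$, let $\tau_\sigma$ consist of $\alpha$ followed by the remaining coordinates in the order $\tau$. This is a schedule, because $\alpha$ is closed downward under $\prec$.

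Join a remaining bit to a remaining slot when their owners form a reversed pair, and take a maximum matching. By König's theorem, a maximum independent set of this bipartite graph has $\log_2M(\bar\alpha)-\nu$ vertices. The bits or slots of one coordinate have the same neighbors, so this set consists of whole coordinates. Call them $\mathbf B$.

The sensors in $\alpha$ precede all remaining controls in $\sigma$, so adding them to $\mathbf B$ creates no reversed pair. Hence $N(\alpha)M(\bar\alpha)2^{-\nu}\le\kappa(\sigma)$, and Prop. 3 applies.

**(Lower bound)** Make all large coordinates active, and let $\mathcal T$ contain all schedules. Passing to symbols costs each coordinate a factor of at most $16\Gamma$, so $\kappa'\gtrsim\kappa(\sigma)$. Put $n_0=\lceil3nK_0/\kappa'\rceil$. Since $n\ge M^{2m+1}$, we have $n_0\ge\max(4L,\eta^{-2})$.

Suppose a learner has expected simple regret at most $\varepsilon$ in every SCM. Run its output on $n$ further units, and let $\hat\mu$ be their average reward. Then $\mathbb E|\hat\mu-\mu^\star_\sigma|\le\varepsilon+n^{-1/2}$.

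The whole experiment uses $2n<n_0\kappa'/K_0$ units. By Lemma 4, it resolves the root with probability at most $\zeta$. Equation (2) converts $\hat\mu$ into an estimator of $\mathrm{val}$, and (3) gives

$$\varepsilon+n^{-1/2}\ge\lambda\gamma/8\gtrsim\sqrt{\kappa(\sigma)/n}.$$

The model class also contains all two-armed Bernoulli bandits: make the other variables constant, and let the law of $Y$ depend only on whether $a=a_0$. The minimax simple and cumulative regrets of these bandits are at least $c/\sqrt n$ and $c\sqrt T$, for an absolute $c>0$ (Lattimore and Szepesvári, 2020, Chapters 15 and 33). Thus $n^{-1/2}\le\varepsilon/c$, which completes the proof. ∎

*Corollary 1.* Postponing a control in $\tau$ until just before its mechanism can only add reversed pairs. So assume that $\tau$ has this form. Write $V\lhd W$ if $V<_\sigma W$ and $W<_\tau V$. This is a partial order on the sensors, and its antichains are the common subsequences.

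Let $\mathbf B$ consist of $A$, the controls of a set $I$ of sensors, and a set $O$ of sensors. It has no reversed pair exactly when no $V\in I$ and $W\in O$ satisfy $V\lhd W$. In that case $I\cap O$ is an antichain, so $|I|+|O|\le m+\operatorname{lcs}(\sigma,\tau)$. Equality is attained when $I$ and $O$ are the upward and downward closures of a maximum antichain. ∎

### C.4 Proof of Theorem 1

**(Upper bound)** Let $\Sigma$ contain all schedules $X_{V_1},V_1,\dots,X_{V_m},V_m,A$. A reduced protocol can postpone each write until its mechanism runs, so $\Psi(\emptyset)=\mu^\star$.

Fix a prefix $\alpha$. Along any $\sigma$ extending it, fill the slots of each remaining sensor $V_i$ with unmatched bits of the remaining controls among $X_{V_1},\dots,X_{V_{i-1}}$. Take the earliest bits first, and continue for as long as there are any. Let $\tau_\sigma$ follow $\alpha$ and then run the remaining sensors in reverse, setting each remaining control just before its mechanism. Conditions 1 and 2 of Def. 5 hold.

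If no sensor remains, the cost is $q_Y\prod_Sr_S\le\kappa^\star$. Otherwise the first remaining sensor has an unmatched slot. Let $V_j$ be the last sensor that has one. The slots up to $V_j$ are matched to exactly the remaining bits of $X_{V_1},\dots,X_{V_{j-1}}$, and all later slots are matched. Therefore

$$N(\alpha)M(\bar\alpha)2^{-\nu}\le q_Y\prod_{i\le j}r_{V_i}\prod_{i\ge j}q_{V_i}\le\kappa^\star,$$

and Prop. 3 applies.

**(Lower bound)** Let $V^\star$ maximize $\min(q_V,r_V)$. Let $\sigma\in\Sigma$ run first the other sensors with $r_V\ge q_V$, then $V^\star$, then the rest. Activate the large coordinates among the following: the sensors of the first group, $X_{V^\star}$, $V^\star$, the controls of the last group, and $A$. Then $M'\gtrsim\kappa^\star$.

The only active control that precedes an active sensor in $\sigma$ is $X_{V^\star}$, and the only such sensor is $V^\star$. No schedule reverses this pair, so $\kappa'=M'$.

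For the same reason, given its coins and the signs, every protocol chooses each active control as a function of the symbols that precede it in $\sigma$. Hence $\mu^\star=\mu^\star_\sigma$. The lower-bound argument of C.3 now applies unchanged. ∎

### C.5 Proof of Theorem 3

**(Upper bounds)** Run Algorithm 1 on $\lceil(\kappa^\star)^{1/3}T^{2/3}\rceil$ units and then use its output. This gives the first bound, which is trivial if that number exceeds $T$.

For the second, use exponential weights on the leaf sets of reduced protocols, as in Exp4 (Auer et al., 2002). Write $Q=|\mathcal D_{\mathbf X}|$ and $N=|\mathcal D_{\mathbf S}|$. There are at most $Q^N$ leaf sets. Let $p_t(\mathbf z)$ be the total weight of those containing $\mathbf z$, and set

$$\hat\ell_t(\pi)=(1-Y_t)\,\mathbb I\{\mathbf z_t\text{ is a leaf of }\pi\}/p_t(\mathbf z_t).$$

By Prop. 1, this is unbiased for $1-\mu_\pi$. Its second moment, averaged over the weights, is at most $\sum_{\mathbf x,\mathbf s}P(\mathbf S_{\mathbf x}=\mathbf s)=Q$. With learning rate $\rho$, the regret is at most $N\ln Q/\rho+\rho TQ/2$. The best $\rho$ gives $\sqrt{2MT\ln Q}$.

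**(Lower bound)** Make all large coordinates active, so that $M'\gtrsim M$. Call a sensor $V$ a *pivot* if both $V$ and $X_V$ are active. Let $\sigma$ set each control just before its mechanism. It runs first the sensors with inactive controls, then the pivots $P_1,\dots,P_p$, then the rest.

Let $\mathcal T$ contain the schedules that run the pivots in this order. They reverse no pair of active coordinates, so $\kappa'=M'$. Put $n_0=\lceil3TK_0/M'\rceil$. Since $T\ge M^{2m+3}$, we have $n_0\ge4L$ and $\beta\le\eta/100$.

If $p\le1$, every schedule lies in $\mathcal T$, and $\mu^\star=\mu^\star_\sigma$ as in C.4. If $p\ge2$, we modify the instance to penalize the other schedules. Add a fair bit $\xi_i$ to $o_{P_i}$. Let the value of $X_{P_i}$ encode a freely chosen bit $\xi_i'$ as well as its symbol. The domains are large enough for both. When $\xi_p=1$, keep $\theta$ as before. When $\xi_p=0$, count no visit and put

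$$\theta=\eta\cdot\mathbb I\{\xi'_{i+1}=\xi_i\text{ for all }i<p\}.$$

Call the event in this indicator a *pass*. Lemmas 3 and 4 still hold, since the new parts of the model do not depend on the angles. Every protocol satisfies

$$2\mu_\pi-1\le\theta_0+(\eta-\theta_0)P(b=1,\xi_p=0,\text{pass})+(\beta-\theta_0)P(b=1,\xi_p=1,\text{prize}).$$

Suppose $\pi$ has a schedule outside $\mathcal T$ with probability $\delta$. Consider the first time it is about to run a pivot $P_{i+1}$ out of turn. The bit $\xi'_{i+1}$ is already set, while $\xi_i$, $\xi_p$ and the sign of $P_{i+1}$ are unread. With conditional probability $1/8$, we then have $b=1$, $\xi_p=0$ and $\xi_i\ne\xi'_{i+1}$. The first probability above is therefore at most $1/4-\delta/8$.

Now alter $\pi$ so that from that time it finishes the pivots in order. Given its coins, the signs and the bits $\xi_i$, the altered protocol is a strategy in the tree. So the second probability is at most $\mathrm{val}/4+\delta$.

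A protocol following $\sigma$ attains all these bounds with $\delta=0$. Since $(\eta-\theta_0)/8-(\beta-\theta_0)\ge\eta/10$, we obtain

$$\mu^\star=\text{(known constant)}+\frac{\lambda}{2}\,\mathrm{val},\qquad\mu^\star-\mu_\pi\ge\frac{\delta\eta}{20}.$$

Let a learner have worst-case regret $R$. We may assume $R\le\sqrt{MT}$. By Markov's inequality, the probability that more than $n_0/2$ units have schedules outside $\mathcal T$ is at most

$$\frac{40R}{\eta n_0}\le\frac{40M^{m+3/2}}{3K_0\sqrt T}\le\frac{14}{K_0}\le\zeta.$$

For either range of $p$, Lemma 4 now shows that the root is resolved with probability at most $2\zeta$. The learner's average reward estimates $\mu^\star$ with expected error at most $R/T+T^{-1/2}$. By (3),

$$R/T+T^{-1/2}\ge\lambda\gamma/16\gtrsim\sqrt{M/T}.$$

The two-armed bound $R\ge c\sqrt T$ absorbs the second term on the left. Hence $R\gtrsim\sqrt{MT}$. ∎
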